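# ONE TELESCOPING SUM FOR THE √κ STEP COMPLEXITY OF GAUSSIAN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward Euler underestimates the variance of a Gaussian target even when the flow-matching velocity is exact. For the linear interpolant with an independent standard Gaussian source, Anonymous (2026) quantify this loss on a uniform grid through $\kappa>1$, the reciprocal of the smallest data variance. Their proof combines a logarithmic series with two Euler–Maclaurin expansions. We give a shorter proof that uses neither. It starts from the known expression of the Euler-to-exact amplitude ratio $\rho_K$ as a product of cosines, and observes that on a uniform grid the corresponding squared sines satisfy an exact telescoping identity. Two elementary inequalities then give $\log\rho_K=-B/K+O(\kappa^{3/2}/K^3)$ for all step counts $K\ge\sqrt\kappa$, where $B=\frac\pi8(\sqrt\kappa+1/\sqrt\kappa)+\frac12$. This implies the original $O(\kappa/K^2)$ remainder. The same bound shows that relative accuracy $\varepsilon$ in the smallest-variance direction takes $\Theta(\sqrt\kappa/\varepsilon)$ steps, uniformly for $\varepsilon$ bounded away from $1$. All constants are explicit.

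## 1 INTRODUCTION

A flow-matching sampler integrates an ODE from noise to data, and directions of small data variance are expensive to resolve. Anonymous (2026, Thm. 4.3) measure this expense for Gaussian data, an independent standard Gaussian source and the exact velocity of the linear interpolant. Let $\lambda=1/\kappa<1$ be the smallest data eigenvalue, and let $\rho_K$ be the ratio of the $K$-step uniform-grid Euler amplitude to the exact amplitude in that direction. Their theorem states that, for $K\ge\sqrt\kappa$,

$$\log\rho_K=-\frac{1+I_2(\lambda)}{K}+O\Big(\frac{\kappa}{K^2}\Big),\qquad I_2(\lambda)=\frac\pi8\sqrt\kappa-\frac12+O(\kappa^{-1/2}),\tag{1}$$

with $I_2$ the integral defined in Sec. 3. They conclude that relative accuracy $\varepsilon$ takes $\Theta(\sqrt\kappa/\varepsilon)$ steps.

The difficulty is uniformity in $\kappa$. The coefficient of the ODE has a peak of height about $\frac12\sqrt\kappa$ and width about $1/\sqrt\kappa$, so the peak is only about one grid cell wide when $K\approx\sqrt\kappa$. The original argument expands the logarithm of each Euler factor in a power series. It applies Euler–Maclaurin to the first two resulting sums and places all higher powers in a remainder with untracked constants. Small step counts are described by a separate law. We ask: *can the sum over the grid be handled without approximating it by an integral?*

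It can, because **on a uniform grid the squared sines of the step angles telescope, up to terms comparable to the angles themselves.** Those angles always add up to $\pi/2$, so the location and shape of the peak never have to be examined.

Our contributions, all in the setting above, are:

- **C1 (Identity).** An exact formula for the sum of the squared sines (Lemma 4.1), and from it one two-sided bound on $\log\rho_K$ that holds for every $K\ge2$ (Cor. 4.2).
- **C2 (Proof).** A self-contained derivation of (1) and of both directions of the step count from that bound (Thm. 4.3). The estimates use only $\sin\theta\le\theta\le\tan\theta$, $y\le-\log(1-y)\le y/(1-y)$ and elementary bounds on constants.
- **C3 (Sharper form).** The argument also gives $I_2$ in closed form, a remainder of at most $50\,\kappa^{3/2}/K^3$ for $K\ge\sqrt\kappa$, and explicit bounds on the step count.

## 2 RELATED WORK

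**Angle coordinates for Gaussian samplers.** Sabour et al. (2024, Thm. 3.1) show that the optimal Euler schedule for isotropic Gaussian data is equally spaced in the arctangent of the rescaled noise level. Zhang (2026, App. E.1) writes down the exact one-step amplitude ratio and Taylor-expands it on a log-noise mesh. Li & Wang (2026, Sec. 5.2) state, with references to earlier work, that DDIM and flow-matching Euler shrink a Gaussian mode by a product of cosines whose angles sum to $\pi/2$. They also record the bound $\cos^K(\pi/2K)$, which does not depend on $\kappa$. The angle coordinate and the cosine product are therefore not ours, although we rederive both. What we add is the second identity of Lemma 4.1 and its use in Cor. 4.2, which we have not seen elsewhere.

**First-order error expansions.** The $1/K$ expansion of Euler's global error for a fixed equation is classical (Hairer et al., 1993, Sec. II.8). For Gaussian data, Sun et al. (2026, Prop. 2) use Euler–Maclaurin to obtain the leading coefficient for a general noise schedule, and they optimise it through an arctangent substitution. For the linear interpolant their coefficient evaluates to our $-B$. Their expansion is stated as $K\to\infty$ at a fixed spectrum, whereas (1) needs a remainder that is uniform down to $K=\sqrt\kappa$. Hurault et al. (2026) also derive leading-order Gaussian discretisation errors. The only earlier proof of the uniform statement (1) that we know is that of Anonymous (2026, App. A.4).

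**Other schedules and solvers.** Claustre et al. (2026), Levy & Elad (2026) and Becker et al. (2026) reduce or remove the Gaussian discretisation error by redesigning the interpolant or the update. We keep both fixed.

## 3 PRELIMINARIES

Let $x_1\sim\mathcal N(\mu,\Sigma)$ and $x_0\sim\mathcal N(0,I)$ be independent, and put $z_t=(1-t)x_1+tx_0$. Sampling follows the velocity $\mathbb E[x_0-x_1\mid z_t]$ from $t=1$ to $t=0$. Throughout, $\lambda\in(0,1)$ is the smallest eigenvalue of $\Sigma$ and $\kappa=1/\lambda$.

The coordinates of $z_t$ in an eigenbasis of $\Sigma$ are independent. Their means are affine in $t$, so Euler reproduces the means exactly. The centred coordinate $w$ belonging to $\lambda$ has variance $D(t)=\lambda(1-t)^2+t^2$, and its covariance with the matching coordinate of $x_0-x_1$ is $t-\lambda(1-t)=D'(t)/2$. Gaussian conditioning gives

$$\dot w=c(t)\,w,\qquad c(t)=\frac{D'(t)}{2D(t)},\qquad c(0)=-1,\quad c(1)=1 .$$

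The exact flow multiplies $w$ by $\sqrt{D(0)/D(1)}=\sqrt\lambda$. With $h=1/K$ and $t_j=jh$, the Euler step from $t_j$ to $t_{j-1}$ multiplies it by $1-hc(t_j)$. The quantities in the theorem are

$$\rho_K=\frac1{\sqrt\lambda}\prod_{j=1}^K\big(1-hc(t_j)\big),\qquad I_2(\lambda)=\frac12\int_0^1c(t)^2\,dt,\qquad K^*(\varepsilon)=\min\{K:|\rho_K-1|<\varepsilon\}.$$

We abbreviate

$$A=\sqrt\kappa+\frac1{\sqrt\kappa},\qquad B=\frac\pi8A+\frac12,\qquad \delta=\frac AK .$$

Since $A\ge2$, we have $\frac\pi8\sqrt\kappa\le B\le A\le2\sqrt\kappa$.

**Proposition 3.1** (Angle coordinate)**.** *Let $\psi(t)=\arctan(At-\sqrt\lambda)$. Then*

$$\sec^2\psi=(1+\kappa)D,\qquad c=A\sin\psi\cos\psi,\qquad \psi(1)-\psi(0)=\frac\pi2 .\tag{2}$$

*Tag: proven (App. A.1); this is a completion of the square.*

## 4 STEP COMPLEXITY ON THE UNIFORM GRID

Write $\psi_j=\psi(t_j)$, and call $\theta_j=\psi_j-\psi_{j-1}$ the $j$-th *step angle*. The arctangent is increasing and $1$-Lipschitz, so (2) gives

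$$0<\theta_j\le\delta,\qquad \sum_{j=1}^K\theta_j=\frac\pi2 .\tag{3}$$

**Lemma 4.1** (Cosine product and sine sum)**.** *For every $K\ge1$,*

$$\rho_K=\prod_{j=1}^K\cos\theta_j,\qquad\qquad \sum_{j=1}^K\sin^2\theta_j=h+\frac\delta2\sum_{j=1}^K\sin\theta_j\cos\theta_j .\tag{4}$$

*Tag: proven (App. A.2); the first identity is known (Sec. 2).*

In particular $\rho_1=0$, and $0<\rho_K<1$ for $K\ge2$. The second identity converts a sum that is quadratic in the small angles into one that is nearly linear in them, and (3) evaluates the linear sum.

**Corollary 4.2** (Two-sided bound)**.** *For every $K\ge2$, with $\gamma=\min_j\cos^2\theta_j$,*

$$\gamma\,\frac BK\;\le\;-\log\rho_K\;\le\;\frac1\gamma\,\frac BK .\tag{5}$$

*Tag: proven (App. A.3).*

It remains to bound $\gamma$ from below. The inequality $\theta_j\le\delta$ does this when $K$ is large. The inequality $\cos\theta_j\ge\rho_K$ does it whenever the sampler is accurate, whatever $K$ is.

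**Theorem 4.3** (Uniform-grid Euler)**.** *In the setting of Sec. 3, for every $\kappa>1$:*

*(a) $\displaystyle I_2(\lambda)=B-1=\frac\pi8\sqrt\kappa-\frac12+\frac{\pi}{8\sqrt\kappa}$.*

*(b) For every integer $K\ge\sqrt\kappa$,*

$$\Big|\log\rho_K+\frac{1+I_2(\lambda)}K\Big|\;\le\;\frac BK\tan^2\delta\;\le\;50\,\frac{\kappa^{3/2}}{K^3}\;\le\;50\,\frac{\kappa}{K^2}.$$

*(c) Let $0<\varepsilon<1$. Every $K$ with $|\rho_K-1|<\varepsilon$ exceeds $(1-\varepsilon)^3B/\varepsilon$, and every $K>B/\varepsilon+A$ has $|\rho_K-1|<\varepsilon$. Consequently*

$$(1-\varepsilon)^3\,\frac B\varepsilon\;<\;K^*(\varepsilon)\;\le\;(1+3\varepsilon)\,\frac B\varepsilon .$$

*Tag: proven (App. A.4).*

Parts (a) and (b) contain (1). Part (c) gives $K^*(\varepsilon)=\Theta(\sqrt\kappa/\varepsilon)$, uniformly over $\kappa>1$ and $0<\varepsilon\le\varepsilon_0$, for any fixed $\varepsilon_0<1$. It also gives the refinement stated in the appendix of Anonymous (2026),

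$$K^*(\varepsilon)=\frac\pi8\,\frac{\sqrt\kappa}{\varepsilon}\big(1+O(\varepsilon)+O(\kappa^{-1/2})\big).$$

No proof can make the $\Theta$ uniform as $\varepsilon\to1$. Direct substitution gives $\rho_2=1/A$, so two steps suffice once $\varepsilon>1-1/A$.

**Where $\pi/8$ comes from.** The proofs do not use the following picture, but it explains the constant. The points $q_j=\cos\psi_j\,(\cos\psi_j,\sin\psi_j)$ lie on a circle of unit diameter through the origin $O$, with $q_0$ and $q_K$ antipodal. Divided by $2\delta$, the second identity in (4) computes the area of the polygon $Oq_0\cdots q_K$ in two ways. The left side cuts it into the triangles $Oq_{j-1}q_j$. The right side cuts it into the right triangle $Oq_0q_K$ and a polygon inscribed in a half-disc. That half-disc has area $\pi/8$.

## 5 LIMITATIONS

The theorem concerns forward Euler on a uniform grid, with the exact Gaussian velocity and a standard Gaussian source. We prove nothing about learned fields, other solvers or geometric grids, and we do not examine the experiments of Anonymous (2026). The constant $50$ and the factors in (c) are not optimised.

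## 6 CONCLUSION

On a uniform grid, the squared sines of the step angles obey an exact summation formula. Together with the known cosine product, it gives one two-sided bound on the Euler amplitude. The expansion for $K\ge\sqrt\kappa$ and both directions of the step count follow from that bound, with no quadrature estimate and no separate analysis of small $K$.

## REPRODUCIBILITY STATEMENT

App. A contains the complete proof and relies on no cited result. No code was run. The numbers in App. A.5 are evaluations of our closed forms, compared with values reported by Anonymous (2026).

## AI USE STATEMENT

The proofs and the text were produced by an AI system.

## A PROOFS AND NUMERICAL COMPARISON

We use two standard inequalities:

$$\sin\theta\le\theta\le\tan\theta\quad(0\le\theta<\tfrac\pi2),\qquad\qquad y\le-\log(1-y)\le\frac y{1-y}\quad(0\le y<1).\tag{6}$$

### A.1 PROPOSITION 3.1 (ANGLE COORDINATE)

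We have $A\sqrt\lambda=1+\lambda$ and $A^2=(1+\kappa)(1+\lambda)$. Hence $\sec^2\psi=1+(At-\sqrt\lambda)^2$ and $(1+\kappa)D$ both expand to $(1+\lambda)(1-2t)+A^2t^2$. Taking half the logarithmic derivative gives $c=A\tan\psi/\sec^2\psi=A\sin\psi\cos\psi$. Finally, $\psi(1)-\psi(0)=\arctan\sqrt\kappa+\arctan(1/\sqrt\kappa)=\pi/2$. ∎

### A.2 LEMMA 4.1 (COSINE PRODUCT AND SINE SUM)

The grid is uniform, so $\tan\psi_j-\tan\psi_{j-1}=\delta$. Equivalently,

$$\sin\theta_j=\delta\cos\psi_j\cos\psi_{j-1}.\tag{7}$$

*The product.* By (2) and (7), $hc(t_j)=\delta\sin\psi_j\cos\psi_j=\sin\psi_j\sin\theta_j/\cos\psi_{j-1}$. Since $\cos\psi_{j-1}=\cos\psi_j\cos\theta_j+\sin\psi_j\sin\theta_j$,

$$1-hc(t_j)=\cos\theta_j\,\frac{\cos\psi_j}{\cos\psi_{j-1}} .\tag{8}$$

Multiply over $j$. By (2), the fractions combine to $\cos\psi_K/\cos\psi_0=\sqrt{D(0)/D(1)}=\sqrt\lambda$, which proves the first identity.

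*The sum.* Multiply (7) by $\sin\theta_j$, apply the product-to-sum formulas, and use $c=\frac A2\sin2\psi$:

$$\begin{aligned}
\sin^2\theta_j&=\frac\delta2\sin\theta_j\big[\cos(\psi_j+\psi_{j-1})+\cos\theta_j\big]\\
&=\frac\delta4\big[\sin2\psi_j-\sin2\psi_{j-1}\big]+\frac\delta2\sin\theta_j\cos\theta_j\\
&=\frac h2\big[c(t_j)-c(t_{j-1})\big]+\frac\delta2\sin\theta_j\cos\theta_j .
\end{aligned}$$

Sum over $j$. The first terms telescope to $\frac h2[c(1)-c(0)]=h$. ∎

### A.3 COROLLARY 4.2 (TWO-SIDED BOUND)

For $K\ge2$, (3) puts every $\theta_j$ in $(0,\pi/2)$, so $0<\gamma<1$. Let $S=\sum_j\sin^2\theta_j$. By (6),

$$\gamma\,\theta_j\le\cos^2\theta_j\tan\theta_j=\sin\theta_j\cos\theta_j\le\theta_j .$$

Insert this into the second identity of (4). Since $\sum_j\theta_j=\pi/2$ and $h+\pi\delta/4=2B/K$,

$$2\gamma B/K\le S\le 2B/K .$$

The first identity of (4) reads $-2\log\rho_K=\sum_j-\log(1-\sin^2\theta_j)$. By (6) with $y=\sin^2\theta_j$,

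$$S\le-2\log\rho_K\le S/\gamma .$$

The last two displays give (5). ∎

### A.4 THEOREM 4.3 (UNIFORM-GRID EULER)

**(a)** Substitute $dt=A^{-1}\sec^2\psi\,d\psi$ and use (2):

$$I_2=\frac A2\int_{\psi(0)}^{\psi(1)}\sin^2\psi\,d\psi=\frac A4\Big[\psi-\sin\psi\cos\psi\Big]_{\psi(0)}^{\psi(1)}=\frac{\pi A}8-\frac{c(1)-c(0)}4=B-1 .$$

**(b)** Since $K\ge\sqrt\kappa>1$, we have $K\ge2$. The function $x+1/x$ increases on $[1,\infty)$, so $A\le K+1/K$ and $\delta\le5/4<\pi/2$. Thus $\gamma\ge\cos^2\delta$ by (3). Because $1-\gamma\le1/\gamma-1$, (5) gives

$$\Big|\log\rho_K+\frac BK\Big|\le\frac BK\Big(\frac1\gamma-1\Big)\le\frac BK\tan^2\delta .$$

Convexity and $\tan\frac54<\frac{25}8$ give $\tan\delta\le\frac52\delta$. Also $B/K\le\delta\le2\sqrt\kappa/K$. The right side is therefore at most $\frac{25}4\delta^3\le50\,\kappa^{3/2}/K^3\le50\,\kappa/K^2$.

**(c)** *Necessity.* Suppose $|\rho_K-1|<\varepsilon$. Then $K\ge2$, since $\rho_1=0$. Each factor $\cos\theta_j$ is at least the whole product, so $\gamma\ge\rho_K^2>(1-\varepsilon)^2$. By (5) and (6),

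$$(1-\varepsilon)^2\,\frac BK<-\log\rho_K<-\log(1-\varepsilon)\le\frac\varepsilon{1-\varepsilon},$$

and hence $K>(1-\varepsilon)^3B/\varepsilon$.

*Sufficiency.* Suppose $K>B/\varepsilon+A$. Then $K>2$ and $\delta<1$. Since $\sin\theta_j\le\theta_j\le\delta$, we have $\gamma\ge1-\delta^2\ge1-\delta$, so $\gamma K\ge K-A>B/\varepsilon$. By (6) and (5),

$$0<1-\rho_K\le-\log\rho_K\le\frac B{\gamma K}<\varepsilon .$$

Thus $K^*(\varepsilon)\le B/\varepsilon+A+1\le(1+3\varepsilon)B/\varepsilon$, where the last step uses $A+1\le3B$. ∎

### A.5 COMPARISON WITH REPORTED VALUES

The table plays no part in the proof. The reported columns are taken from Anonymous (2026, App. A.4).

| $\kappa$ | $I_2$ from (a) | $I_2$ reported | range for $K^*(.05)$ from (c) | $K^*(.05)$ reported |
|---|---|---|---|---|
| $10$ | 0.866 | 0.866 | 32–41 | 37 |
| $10^3$ | 11.93 | 11.93 | 222–291 | 253 |

## B THREE COMPANION FACTS

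Anonymous (2026, App. A.4) accompany their theorem with descriptions of the peak, the step factors and the small-$K$ regime. Our proof needs none of these, but each follows quickly in the same coordinates. Let $\lambda\in(0,1)$ and $K\ge2$.

**The peak.** By (2), $c=\frac A2\sin2\psi$. Its maximum is $A/2=(1+\lambda)/(2\sqrt\lambda)$, attained where $\tan\psi=1$, that is, at $t=(\sqrt\lambda+\lambda)/(1+\lambda)$.

**The step factors.** By (8), every factor $1-hc(t_j)$ is positive. It is below $1$ exactly when $\psi_j>0$, that is, when $t_j>\lambda/(1+\lambda)$. It never exceeds $1+h$, because $(1+c)D=t\,(1+t-\lambda(1-t))\ge0$.

**Small step counts.** With $y=(K-1)\sqrt\lambda$,

$$\frac y{1+y^2}\le\rho_K\le\frac y{\sqrt{1+y^2}} .$$

To see this, note that $\cot\theta_1=(1+\tan\psi_0\tan\psi_1)/\delta=(1+\lambda)(1-h)/\delta=y$. The upper bound is then $\rho_K\le\cos\theta_1$. For the lower bound, apply $\cos a\cos b\ge\cos(a+b)$ repeatedly to $\theta_2,\dots,\theta_K$, whose sum is $\pi/2-\theta_1$. This gives $\rho_K\ge\cos\theta_1\sin\theta_1=y/(1+y^2)$. In particular $\rho_K=(K-1)\sqrt\lambda\,\big(1+O(K^2\lambda)\big)$, which is their small-$K$ law without its additional $O(1/K)$ term.
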